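# When do objective space algorithms for multiobjective integer programming solve the same subproblems?

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask whether three standard algorithms of quite different design solve different subproblems at all: the defining point algorithm (DPA), the algorithm of Kirlik and Sayın (Epsilon), and the recursive algorithm AIRA. If no two nondominated points agree in the minimized objective, they do not. Up to initialization, all three solve the same ε-constraint scalarizations, one for each local upper bound. For a fixed number $p$ of objectives and nondominated set $Z_N$, we lower the worst-case bound for AIRA from $O(|Z_N|^{p-1})$ to $O(|Z_N|^{\lfloor p/2\rfloor})$ scalarizations, with or without ties. The same bound holds for Epsilon if ties are broken consistently, and $O(|Z_N|^{p/2})$ holds otherwise. With ties and $p\ge4$, both can need $\Omega(|Z_N|^{\lfloor p/2\rfloor})$ scalarizations where DPA needs $O(|Z_N|)$. Finally, given consistent tie-breaking, a variant of DPA solves the fewest scalarizations on every instance, among all deterministic algorithms that rely only on the same scalarization and do not exploit integrality.

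**Keywords** Multiobjective optimization · Objective space algorithms · Local upper bounds · ε-constraint scalarization · Instance optimality

## 1 Introduction

Objective space algorithms compute the nondominated set of a multiobjective integer program (MOIP) through a sequence of single-objective integer programs (IPs). They are usually classified by how they organize the search. Epsilon (Kirlik and Sayın 2014) maintains a grid of disjoint cells. AIRA (Özlen et al. 2014) recurses on the number of objectives. DPA (Klamroth et al. 2015; Dächert et al. 2024) maintains overlapping search zones. For $p$ objectives and nondominated set $Z_N$, DPA solves $O(|Z_N|^{\lfloor p/2\rfloor})$ scalarizations. The best bound that we know of for the other two is $O(|Z_N|^{p-1})$.

The experiments of Dächert et al. (2024) contain a striking regularity. On large three-objective instances of three unrelated problem classes, the numbers of IPs solved by DPA, Epsilon and AIRA are almost exactly in the ratio $1:2:3$. These are also the numbers of IPs that the three methods spend on one feasible scalarization. This suggests our question: *do they solve the same scalarizations, and is there a smaller set that would suffice?*

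Section 2 shows that the three sets coincide when the minimized objective has no ties on $Z_N$, and derives the improved bounds for Epsilon and AIRA. Section 3 shows that ties can separate the methods exponentially in $p$. It then gives a selection criterion that is exactly optimal in the model stated there. Related work is discussed in Sect. 4, and Sect. 5 returns to the published data. All statements concern the algorithms as described below, run in exact arithmetic, rather than particular codes.

### 1.1 Challenges caused by ties

Consider the points $(0,5,5)$, $(1,2,6)$ and $(1,3,4)$. Minimizing lexicographically subject to $f_2<5$ and $f_3<6$ returns $(1,3,4)$. Relaxing either bound changes the returned point, but relaxing the second does not change the optimal value of $f_1$. We will see that AIRA solves a subproblem if every relaxation changes the *point*. A subproblem is indispensable if every relaxation changes the *value*. The gap between these two conditions is the subject of Sect. 3.

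### 1.2 Problem formulation and notation

We minimize $p\ge2$ integer-valued objectives over a finite nonempty set. All outcomes lie in $(-\infty,M)^p$, and $z^I$ is the ideal point. Any finite set of integer points is the outcome set of an MOIP: take the points as columns of the cost matrix and the unit vectors as feasible solutions.

For vectors, $\leqq$ and $<$ are componentwise, and $y\le z$ means $y\leqq z$ and $y\ne z$. We write $\hat z=(z_2,\dots,z_p)$.

For $N\subseteq Z_N$, a vector $u\in(-\infty,M]^p$ is *$N$-free* if no $z\in N$ satisfies $z<u$. The maximal $N$-free vectors are the *local upper bounds* $U(N)$, and every $N$-free vector lies below one of them. The zone of $u$ is *empty* if $u$ is $Z_N$-free. For fixed $p$, every finite set $N$ of mutually nondominated points satisfies

$$|U(N)|=O\big(|N|^{\lfloor p/2\rfloor}\big),\tag{1}$$

see Boissonnat et al. (1998), Kaplan et al. (2008) and Klamroth et al. (2015).

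A *parameter* is a vector $\varepsilon=(\varepsilon_2,\dots,\varepsilon_p)\in E=(-\infty,M]^{p-1}$. A point $z$ is *feasible* for $\varepsilon$ if $\hat z<\varepsilon$. A *call* at $\varepsilon$ returns a feasible nondominated point with smallest first component, or $\bot$ if there is none. One call may consist of several IPs. We say that the instance has *no ties* if the points of $Z_N$ have distinct first components.

The answers are *consistent* if each is the first feasible point in a fixed total order $\prec$ on $\mathbb R^p$, where $y\prec z$ whenever $y_1<z_1$ or $y\le z$. The answer at $\varepsilon$ is then denoted by $F(\varepsilon)$. Lexicographic minimization is consistent. So is minimizing first $z_1$ and then $\sum_j z_j$, if remaining ties are decided by a fixed order. Without ties, the answers are uniquely determined and hence consistent.

For $N\subseteq Z_N$ put

$$\varphi_N(\varepsilon)=\min\big(\{z_1:z\in N,\ \hat z<\varepsilon\}\cup\{M\}\big),\qquad 
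\beta_N(\varepsilon)=\max\{\varphi_N(\varepsilon'):\varepsilon'\in E,\ \varepsilon'\ge\varepsilon\},$$

with $\max\emptyset=-\infty$. We drop the subscript when $N=Z_N$. The function $\varphi_N$ is nonincreasing in $\varepsilon$, and $\varphi\le\varphi_N$.

**Lemma 1** *We have $u\in U(N)$ if and only if $u_1=\varphi_N(\hat u)>\beta_N(\hat u)$.*

*Proof* The vector $u$ is $N$-free if and only if $u_1\le\varphi_N(\hat u)$. Its first component cannot be raised exactly when equality holds. In that case, no other component can be raised exactly when $\beta_N(\hat u)<u_1$. □

We call $\varepsilon$ *essential* if $\varphi(\varepsilon)>\beta(\varepsilon)$. By Lemma 1, the map $u\mapsto\hat u$ is a bijection from $U(Z_N)$ to the essential parameters.

## 2 Generic top-down algorithm

A call at $\varepsilon$ *resolves* a parameter $\varepsilon'\leqq\varepsilon$ if its answer is $\bot$ or is feasible for $\varepsilon'$. For consistent answers this means $F(\varepsilon')=F(\varepsilon)$. We call a method *top-down* if it has the following form, where maximality is componentwise.

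```
Algorithm 1: Generic Top-Down Algorithm
1  while some parameter in E is unresolved do
2      choose a maximal unresolved parameter and call it
3      store the answer unless it is ⊥
4  end
```

### 2.1 The calls and their number

For consistent answers, $\varepsilon$ is a *corner* if $F(\varepsilon')\ne F(\varepsilon)$ for all parameters $\varepsilon'\ge\varepsilon$. Every essential parameter is a corner. Without ties the converse also holds.

**Theorem 1** *With consistent answers, every top-down method calls exactly the corners, each once. For fixed $p$ there are $O(|Z_N|^{\lfloor p/2\rfloor})$ corners.*

*Proof* Suppose that $\varepsilon$ is called and that $F(\varepsilon')=F(\varepsilon)$ for some $\varepsilon'\ge\varepsilon$. By maximality, an earlier call has resolved $\varepsilon'$. That call has the answer $F(\varepsilon)$, so it also resolves $\varepsilon$, a contradiction. Conversely, a corner can be resolved only by its own call, and a resolved parameter is never called.

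To count the corners, replace the first components of the points of $Z_N$ by numbers below $M$ that increase strictly along $\prec$. The new points are mutually nondominated, because $y\prec z$ and $\hat y\leqq\hat z$ would give $y\le z$ for the original points. The corners do not change. The new instance has no ties, so its corners are essential and (1) applies. □

An IP solver need not be consistent: it may prefer $y$ to $z$ in one call and $z$ to $y$ in another. The next theorem covers this case. Its partition of $E$ is that of Overmars and Yap (1991).

**Theorem 2** *With arbitrary answers, every top-down method makes at most $(p\sigma)^p$ calls, where $\sigma=\lceil\sqrt{|Z_N|}\,\rceil$. For fixed $p$ this is $O(|Z_N|^{p/2})$.*

*Proof* We first note that a called parameter $\varepsilon$ is resolved by no other call $\varepsilon^*\ge\varepsilon$. Such a call cannot come earlier, since $\varepsilon$ was unresolved when it was chosen. It cannot come later, since $\varepsilon^*$ was then already resolved by maximality of $\varepsilon$.

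We partition $E$ into cells $\prod_{j=2}^p(l_j,r_j]$, one component at a time. A point $z\in Z_N$ *crosses* a cell in component $j$ if $l_j<z_j<r_j$. Suppose that intervals for components $2,\dots,j-1$ have been chosen and are crossed by at most $(j-2)\sigma$ points. Cut the $j$-th axis at the $j$-th components of these points. Cut it also at every $\sigma$-th entry of the sorted list of all $j$-th components of $Z_N$, counted with multiplicity.

This gives at most $p\sigma$ intervals. Each is crossed by fewer than $\sigma$ points, none of which crosses an earlier interval of the cell. We obtain at most $(p\sigma)^{p-1}$ cells. Each is crossed by at most $(p-1)\sigma$ points, and by each of them in only one component.

Let $\varepsilon$ and $\varepsilon'$ be calls in the same cell. Their componentwise maximum lies in the cell and is eventually resolved by some call $\varepsilon^*$. Within the cell, feasibility of any given point depends on at most one component of the parameter. So the answer at $\varepsilon^*$ is $\bot$ or is feasible for one of the two calls, say $\varepsilon$. Then $\varepsilon^*$ resolves $\varepsilon$. Hence $\varepsilon^*=\varepsilon$, and $\varepsilon\geqq\varepsilon'$.

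The calls in a cell therefore form a chain. The answer to each of them, except possibly the smallest, is a point that is infeasible for all smaller calls in the chain. These points are distinct and cross the cell. Thus the cell contains at most $(p-1)\sigma+1\le p\sigma$ calls. □

### 2.2 Two top-down methods

#### 2.2.1 Disjoint decomposition

Epsilon keeps a list of disjoint cells $(l,r]$, initially the single cell between $\hat z^I$ and $(M,\dots,M)$. It calls the upper vertex $\varepsilon$ of a listed cell for which $\prod_{j\ge2}(\varepsilon_j-z^I_j)$ is largest. A first IP minimizes $f_1$, and a second minimizes the sum of the objectives among the optimal solutions.

If the answer is a point $z$, all cells are split along the components of $\hat z$, and those in $(\hat z,\varepsilon]$ are deleted. If the answer is $\bot$, those in $(\hat z^I,\varepsilon]$ are deleted.

For $j\ge2$, let $\iota^j$ be the parameter with $z^I_j$ in component $j$ and $M$ elsewhere. Computing $z^I_j$ establishes that $\iota^j$ has the answer $\bot$. We count these $p-1$ computations as calls at $\iota^2,\dots,\iota^p$, placed at the end of the run.

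**Proposition 1** *Epsilon is a top-down method.*

*Proof* Each deleted box is a union of cells of the current grid. Hence the listed cells cover exactly the unresolved parameters $\varepsilon>\hat z^I$. The volume is strictly increasing on this range, so the chosen vertex is a maximal unresolved parameter.

When the list is exhausted, every parameter larger than $\iota^j$ is resolved. Such a parameter admits a feasible point, and no point is feasible for $\iota^j$. So $\iota^j$ is a maximal unresolved parameter until it is called. The calls at $\iota^2,\dots,\iota^p$ resolve all remaining parameters. □

*Remark 1* Epsilon can be made consistent without extra IPs. Replace each answer by the earliest found point that is feasible and has the same first component and the same sum. Tied points are then ordered by their time of discovery.

#### 2.2.2 Recursive dimension reduction

AIRA minimizes lexicographically. It executes the following procedure $R(q,\eta)$, where $\eta$ holds strict bounds on the objectives $q+1,\dots,p$. It starts with $q=p$ and no bounds.

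1. If a completed $R(q,\eta')$ with $\eta'\geqq\eta$ returned a set, possibly empty, all of whose points satisfy the bounds $\eta$, return that set.
2. Otherwise, if $q=1$, call $\eta$ and return $\{F(\eta)\}\setminus\{\bot\}$.
3. Otherwise, put $t=M$. Repeatedly compute $S=R(q-1,(t,\eta))$ and put $t=\max_{z\in S}z_q$, until $S$ is empty. Return the union of the sets $S$.

**Proposition 2** *AIRA is a top-down method.*

*Proof* Let $S(\eta)$ consist of the points $F(\xi,\eta)\ne\bot$, where $\xi$ ranges over all choices of the components $2,\dots,q$. We use the following observation.

$(*)$ Suppose that $\eta\leqq\eta'$ and that all points of $S(\eta')$ satisfy the bounds $\eta$. Then $F(\xi,\eta)=F(\xi,\eta')$ for all $\xi$. Hence $S(\eta)=S(\eta')$, and a call that resolves $(\xi,\eta')$ also resolves $(\xi,\eta)$.

We claim that $R(q,\eta)$ returns $S(\eta)$ and leaves all parameters $(\xi,\eta)$ resolved. We use induction on the order of completion. For Step 1 the claim follows from $(*)$, and for Step 2 it is clear.

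In Step 3, suppose that $R(q-1,(t,\eta))$ has returned $S$. Then $(*)$ applies to $(t',\eta)\leqq(t,\eta)$ whenever $\max_{z\in S}z_q<t'\le t$. If $S$ is empty, it applies for all $t'\le t$. These intervals exhaust $(-\infty,M]$, which proves the claim. The argument also gives an invariant: while the loop is at the value $t$, every parameter ending in $(t',\eta)$ with $t'>t$ is resolved.

Now suppose that $\varepsilon$ is called. It is unresolved, since otherwise Step 1 would have applied. Given $\varepsilon'\ge\varepsilon$, let $q$ be the last component in which the two differ. The invariant of the active loop at level $q$ shows that $\varepsilon'$ is resolved. Thus $\varepsilon$ is maximal. By the claim for $q=p$, all parameters are resolved at termination. □

Theorem 1 therefore bounds the calls of AIRA, and those of Epsilon with consistent answers. Theorem 2 bounds the calls of Epsilon with any solver.

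### 2.3 Comparison with the defining point algorithm

DPA maintains a set $N\subseteq Z_N$, initially empty, and the list

$$L=\{u\in U(N):\hat u\text{ has not been called}\}.$$

While $L$ is nonempty, it selects $u\in L$, calls $\hat u$, and inserts the answer $z$ into $N$ if $z<u$. This is Algorithm 2 of Dächert et al. (2024) with index $i=1$, except that we explicitly forbid repeated calls. Their *min-component criterion* selects $u\in L$ with smallest $u_1$.

**Lemma 2** *The following holds for every selection criterion, and also if every new answer is inserted into $N$. Each $u\in U(N)$ with a nonempty zone belongs to $L$. DPA terminates with $N=Z_N$, calls every essential parameter, and makes at most $|Z_N|+|U(Z_N)|$ calls.*

*Proof* After a call at $\hat u$ we have $\varphi_N(\hat u)=\varphi(\hat u)$, and this persists. So any local upper bound whose projection has been called has an empty zone.

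Each iteration either inserts a new point or selects an empty zone. In the second case $u\in U(Z_N)$. This gives the bound on the number of calls.

Any point of $Z_N\setminus N$ lies in some zone of $U(N)$. Hence $L=\emptyset$ implies $N=Z_N$, and then all essential parameters have been called. □

**Theorem 3** (Same subproblems) *Suppose that there are no ties. Then DPA with the min-component criterion, Epsilon and AIRA each call exactly the parameters $\hat u$ with $u\in U(Z_N)$, each once.*

*Proof* Without ties, the corners are the essential parameters. So the statement for Epsilon and AIRA follows from Theorem 1 and Propositions 1 and 2. By Lemma 2, it remains to show that every call of DPA is essential.

This is clear if the selected zone $u$ is empty. Otherwise $z=F(\hat u)<u$, so $z\notin N$. Assume that $\varphi(\varepsilon)=z_1$ for some $\varepsilon\ge\hat u$. No other nondominated point has first component $z_1$, so $\varphi_N(\varepsilon)>z_1$.

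The $N$-free vector $(\varphi_N(\varepsilon),\varepsilon)$ lies below some $u'\in U(N)$. We have $z<u'$, and hence $u'\in L$. Since $\hat u'\ge\hat u$, Lemma 1 gives $u'_1<u_1$. This contradicts the selection of $u$. □

## 3 Reduction of the number of calls in the presence of ties

### 3.1 Top-down methods versus search zones

With ties, the number of corners can attain the worst-case order of Theorem 1 even when there are only linearly many local upper bounds.

**Theorem 4** (Separation) *Let $p\ge4$, $k=\lfloor p/2\rfloor$ and $m\ge1$. There is an instance with $|Z_N|=k(m+1)-1$ on which Epsilon and AIRA each make at least $m^k$ calls, whereas DPA makes at most $2|Z_N|+p+1$.*

For fixed $p$ this is $\Omega(|Z_N|^{\lfloor p/2\rfloor})$ against $O(|Z_N|)$. For $m=2$ and even $p$, it is $2^{p/2}$ against $4p-1$.

*Proof* Put $h=m+1$ and $M=2h$. Let $e^j$ be the unit vectors, $g^0=0$ and $g^j=e^1+\dots+e^j$. For $1\le j<k$ and $1\le s\le m$, take the points

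$$\begin{aligned}
a^{j,s}&=g^{j-1}+(h+s)e^{j+1}+(h-s)e^{k+j},\\
a^{k,s}&=g^{k-1}+s\,e^k+(h-s)e^{2k},\\
w^j&=g^j+h\,e^{j+1}.
\end{aligned}$$

Only the points $a^{j,\cdot}$ are positive in component $k+j$, and they are mutually incomparable. So they dominate no point. Apart from $w^j$, only the points $a^{j,\cdot}$ reach $h$ in component $j+1$, and they vanish in component $j$. So $w^j$ dominates no point either. Thus all $k(m+1)-1$ points are nondominated.

*Corners.* In lexicographic order, the groups $a^{1,\cdot},\dots,a^{k,\cdot}$ come in this order, each sorted by $s$, and are followed by the points $w^j$. For $(s_1,\dots,s_k)\in\{1,\dots,m\}^k$, define $\varepsilon$ by

$$\varepsilon_{j+1}=h+s_j\quad(j<k),\qquad \varepsilon_{k+j}=h-s_j+1\quad(j\le k,\ s_j>1),$$

with all other components equal to $M$.

For $j<k$, feasibility of $a^{j,s}$ would require both $s<s_j$ and $s\ge s_j$. The point $a^{k,s}$ is feasible exactly when $s\ge s_k$. Hence $F(\varepsilon)=a^{k,s_k}$.

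Raising $\varepsilon_{j+1}$ for some $j<k$ makes $a^{j,s_j}$ feasible. Raising a component $\varepsilon_{k+j}<M$ makes $a^{j,s_j-1}$ feasible. Each of these points precedes $a^{k,s_k}$. So $\varepsilon$ is a corner, and there are at least $m^k$ corners.

*Local upper bounds.* Let $u\in U(Z_N)$. If some $u_i\le0$, then maximality forces $u_i=0$ and all other components to equal $M$. There are at most $p$ such vectors.

Now let $u>0$. Let $j$ be the least index below $k$ with $u_j\le1$, and put $j=k$ if there is none. For each $i<j$, the condition $w^i\not<u$ forces $u_{i+1}\le h$. Hence $u\leqq c^j$, where $c^j$ has the entry $h$ in components $2,\dots,j$ and $M$ elsewhere, except that $c^j_j=1$ if $j<k$.

The only points that can lie strictly below $c^j$ are the points $a^{j,\cdot}$. They vary only in components $\min\{j+1,k\}$ and $k+j$, and in all other components they lie strictly below $u$. So in these two components, $u$ lies below one of the $m+1$ local upper bounds of a set of $m$ planar points. Extend this planar bound by entries $M$. Its componentwise minimum with $c^j$ is $Z_N$-free, and by maximality it equals $u$.

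It follows that $|U(Z_N)|\le p+k(m+1)=|Z_N|+p+1$. Lemma 2 now gives the bound for DPA.

Finally, multiply objective $i$ by $(2h)^{p-i}$ and enlarge $M$ accordingly. This changes neither count. The component sums are now distinct and ordered lexicographically, so Epsilon receives the same answers as AIRA. Theorem 1 applies to both. □

### 3.2 An optimal selection criterion

We now determine the least possible number of calls for consistent answers. Call a nondominated point *hidden* if it is not the answer at any essential parameter. Let $H$ be the set of hidden points, and put

$$\operatorname{opt}=|U(Z_N)|+|H|.$$

Without ties $H$ is empty, since every point is the answer at some corner.

**Theorem 5** (Lower bound) *Fix the order $\prec$. Consider a deterministic algorithm that learns about the outcomes only through calls, and that is correct for every finite outcome set in $(-\infty,M)^p$. On every instance, it makes at least $\operatorname{opt}$ calls.*

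*Proof* Suppose that $\hat v$ is not called for some $v\in U(Z_N)$. Add the outcome $y=v-\delta(1,\dots,1)$ for a small $\delta>0$. It is new and nondominated, since $v$ is $Z_N$-free.

There are finitely many calls. So, for small $\delta$, every call $\varepsilon$ for which $y$ is feasible satisfies $\varepsilon\ge\hat v$. For such a call, Lemma 1 gives $\varphi(\varepsilon)<v_1$, and hence $\varphi(\varepsilon)<y_1$ for small $\delta$. No answer changes, and the algorithm errs on one of the two instances. Thus all essential parameters are called.

Every $z\in Z_N$ must also occur as an answer, since otherwise the outcome set $Z_N\setminus\{z\}$ would produce the same run. Each hidden point therefore needs one further call. □

*Remark 2* The correctness requirement excludes algorithms that exploit integrality. This restriction can be dropped when parameters are integral and no two of the numbers $M$ and $z_1$, $z\in Z_N$, differ by exactly one. The proof then works with $\delta=1$.

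Two changes to DPA attain this bound. We select by $\beta_N(\hat u)$ instead of $u_1$, and we keep a new answer even if $z_1=u_1$.

```
Algorithm 2: Defining Point Algorithm with Min-β Selection
1  N ← ∅
2  while L is nonempty do
3      select u ∈ L with smallest β_N(û) and call û
4      if the answer is a point z ∉ N, insert z into N
5      update L
6  end
```

The criterion needs no new data. Recall that $z\in N$ is a *defining point* for $u_j$ if $z_j=u_j$ and $z_i<u_i$ for all $i\ne j$. Raising one component of $\hat u$ slightly shows that, for $u\in U(N)$,

$$\beta_N(\hat u)=\max_{j\ge2,\ u_j<M}\ \min\{z_1: z\text{ is a defining point for }u_j\}.$$

This is the quantity with which Klamroth et al. (2015) test whether a 1-child is redundant.

**Theorem 6** (Min-β selection criterion) *With consistent answers, Algorithm 2 computes $Z_N$ with exactly $\operatorname{opt}$ calls on every instance.*

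*Proof* Consider an iteration, and let $b$ be the smallest value of $\beta_N(\hat u)$ over $u\in L$.

*Claim 1: every $z\in Z_N\setminus N$ satisfies $z_1\ge b$.* Put $N'=\{y\in N:y_1\le z_1\}$. No $y\in N'$ satisfies $\hat y\leqq\hat z$, since it would dominate $z$. We can therefore choose a maximal parameter $\varepsilon>\hat z$ for which no point of $N'$ is feasible. Then

$$\varphi_N(\varepsilon)>z_1\ge\beta_N(\varepsilon).$$

By Lemma 1, $(\varphi_N(\varepsilon),\varepsilon)$ belongs to $U(N)$. Its zone contains $z$, so it lies in $L$. Hence $b\le\beta_N(\varepsilon)\le z_1$.

*Claim 2: every essential $\varepsilon$ with $\varphi(\varepsilon)\le b$ has already been called.* Each $\varepsilon'\ge\varepsilon$ satisfies $\varphi(\varepsilon')<\varphi(\varepsilon)\le b$. So $F(\varepsilon')\in N$ by Claim 1, and therefore

$$\beta_N(\varepsilon)=\beta(\varepsilon)<\varphi(\varepsilon)\le\varphi_N(\varepsilon).$$

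Thus $(\varphi_N(\varepsilon),\varepsilon)\in U(N)$ and $\beta_N(\varepsilon)<b$. By the definition of $b$, this local upper bound is not in $L$. So $\varepsilon$ has been called.

Now let $u$ be the selected zone. We have $\beta(\hat u)\le\beta_N(\hat u)=b<u_1$. If $\varphi(\hat u)>b$, then $\hat u$ is essential.

Otherwise the answer is a point $z$ with $z_1\le b<u_1$, so $z\notin N$. By Claim 2, an essential parameter with answer $z$ would already have been called, and Line 4 would have inserted $z$. Hence $z$ is hidden.

Every call is therefore essential or discovers a new hidden point. No call is repeated, so there are at most $\operatorname{opt}$ calls. By Lemma 2, all essential parameters are called and all hidden points are found, which gives equality. □

Since $\operatorname{opt}\ge\max\{|Z_N|,|U(Z_N)|\}$, Lemma 2 shows that the original DPA makes at most $2\operatorname{opt}$ calls. This factor cannot be improved, so the new criterion can save asymptotically half of the calls.

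**Proposition 3** *For $p=6$ and every $m\ge1$, there is an instance with $\operatorname{opt}=m^2+O(m)$ on which some run of DPA with the min-component criterion makes at least $2m^2$ calls.*

*Proof* Put $M=2m+4$, and define the planar points

$$\alpha^s=(2s+2,\ 2(m-s)+2)\quad(0\le s\le m),$$
$$\gamma^s=(2s+2,\ 2(m-s)+4),\qquad y^s=\gamma^s-(1,1)\quad(1\le s\le m).$$

Take the mutually nondominated points

$$(0,1,\alpha^s,0,0),\qquad(0,1,0,0,\alpha^s),\qquad y^{s,t}=(1,0,y^s,y^t),\qquad(1,1,0,0,0,0).$$

We use lexicographic answers. Scaling as in Theorem 4 gives the same answers for the two-stage scalarization.

The parameter $\varepsilon^{s,t}=(M,\gamma^s,\gamma^t)$ has the answer $y^{s,t}$. Raising any of its last four components admits a point with first component $0$, so it is essential. Thus $|H|\le2m+3$.

Apart from $O(1)$ vectors, the local upper bounds are of two types:

- There are $(m+2)^2$ vectors $(1,M,\cdot,\cdot)$ whose two pairs are planar local upper bounds of the $\alpha^s$.
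- There are $2(m+1)$ vectors $(M,1,\cdot,\cdot)$ in which one pair is a planar local upper bound of the $y^s$ and the other is $(M,M)$.

Hence $\operatorname{opt}=m^2+O(m)$.

DPA can insert a point $y^{s,t}$ only in an iteration with $u_1=M$. In such an iteration, the criterion allows any element of $L$. Suppose that some $y^{s,t}$ is still unknown. Project the known points $y^{\cdot,\cdot}$ onto their last four components, and choose a local upper bound $\eta>(y^s,y^t)$ of these projections.

The vector $(M,1,\eta)$ is $N$-free, so it lies below some $u\in U(N)$. This zone contains $y^{s,t}$, so $u\in L$. By maximality of $\eta$, the last four components of $u$ equal $\eta$. They are odd or equal to $M$, so $\hat u$ is none of the parameters $\varepsilon^{\cdot,\cdot}$.

Let DPA always select such a zone in these iterations. Inserting the points $y^{s,t}$ then takes $m^2$ calls, in addition to the $m^2$ essential calls $\varepsilon^{s,t}$. □

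## 4 Related search strategies

Klamroth et al. (2015) showed that exploring search zones one at a time takes $|Z_N|+|U(Z_N)|$ calls, which is the bound in Lemma 2. The saving of one call per point with the ε-constraint method goes back to Dächert and Klamroth (2015) for $p=3$. It was developed further by Tamby and Vanderpooten (2020) and Dächert et al. (2024). The DPA part of Theorem 3 is essentially their argument. The new point there is that Epsilon and AIRA, which never compute local upper bounds, make the same calls.

Prinz and Ruzika (2025) study the parameter set of the lexicographic scalarization and obtain a parallel algorithm with at most $2|Z_N|+1$ calls for $p=3$. Prinz et al. (2026) treat any number of objectives and state that their algorithm solves as many scalarizations as comparable sequential algorithms. We have not consulted the full text of that preprint, and we claim no priority for relating lexicographic parameters to local upper bounds. We know of no earlier counterpart to Theorems 2 and 4, or to the exact optimum with ties in Theorems 5 and 6.

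Processing points in the order of one component is also used by Kaplan et al. (2008) for given point sets, and by Lokman and Köksalan (2013) for MOIP. Algorithm 2 follows a related order on the zones. Methods with disjunctive constraints use different subproblems and are not covered by our results.

## 5 Numerical evidence

We ran no new experiments. Instead, we test Theorem 3 against the tables of Dächert et al. (2024).

Let $K=|U(Z_N)|$, and let $K'$ count the local upper bounds with $u_1<M$. Without ties, these correspond to the feasible calls. An infeasible call costs one IP. A feasible call costs one IP in the augmented version DPA-A, two in Epsilon, and $p$ in AIRA. Up to initialization, the three methods therefore solve

$$K,\qquad K+K',\qquad K+(p-1)K'$$

IPs. When most calls are feasible, the ratio is close to $1:2:p$.

Epsilon spends $2p$ IPs on initial bounds, and these replace $p-1$ infeasible calls. We assume the same net offset $p+1$ for the DPA-A code. This is suggested by the first row of their Table 2, where $24.6=(2\cdot9.8+1)+4$ and the average of $|Z_N|$ is $9.8$. Eliminating $K$ and $K'$ gives

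$$\#\mathrm{AIRA}=\#\text{DPA-A}-(p+1)+(p-1)\big(\#\mathrm{Epsilon}-\#\text{DPA-A}\big).\tag{2}$$

**Table 1** Average numbers of IPs reported by Dächert et al. (2024), and the prediction (2)

| Problem | $p$ | Size | DPA-A | Epsilon | AIRA, predicted | AIRA, reported |
|---|---|---|---|---|---|---|
| Knapsack | 3 | 10 | 24.6 | 40.3 | 52.0 | 52.0 |
| Knapsack | 3 | 100 | 11,530.4 | 22,930.2 | 34,326.0 | 34,315.0 |
| Knapsack | 4 | 20 | 665.0 | 1,211.5 | 2,299.5 | 2,300.7 |
| Knapsack | 5 | 10 | 126.0 | 199.8 | 415.2 | 415.2 |
| Travelling salesman | 4 | 8 | 1,313.2 | 2,522.6 | 4,936.4 | 4,927.6 |
| Assignment | 3 | 50 | 31,965.6 | 62,968.0 | 93,966.4 | 95,343.0 |

In all 13 rows of their Table 2 in which every instance was solved, the error of (2) is below $0.2\%$. The fit is worse for the generated instances in their Tables 14 and 16. It fails for the four-objective assignment instance of size 20, with 223,986 IPs predicted and 424,282 reported. Identity (2) assumes that there are no ties, and the tables do not let us separate the effect of ties from that of the implementations.

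## 6 Summary and further ideas

Without ties, grid decomposition, recursion and search zones lead to the same scalarizations. The IP counts of Epsilon, AIRA and DPA then differ only through initialization and the number of stages per call. With ties, the first two methods can make exponentially more calls than DPA as $p$ grows. For consistent answers, DPA stays within a factor of two of the lower bound of Theorem 5, and Algorithm 2 attains it.

Three questions remain open. For odd $p$ and an inconsistent solver, Theorem 2 exceeds (1) by a factor of order $\sqrt{|Z_N|}$, and we have not determined the true order. Our exact optimum assumes a fixed minimized objective, and varying it may save further calls when there are ties. Finally, we have counted calls only, so the effect of the new criterion on running time remains to be tested.
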